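\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{rk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vD}{\mathbf{D}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vL}{\mathbf{L}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vZ}{\mathbf{Z}}

\title{Concavity in Biodiversity Optimization:\\ Short Proofs and a Correction}
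\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foucart and Koslicki proposed to reconstruct microbial communities by minimizing a diversity of order $q\in(0,1)$ built from a similarity matrix $\vZ$. Their main theorem asserts that the objective function is never convex when $\vZ$ is symmetric, and that it is concave when $\|\vZ-\vI\|_{2\to2}\le q/2$. We prove the nonconvexity assertion in two lines, without symmetry. The concavity assertion is false, so the theorem has no proof at full strength: for every $q$, there are symmetric $3\times3$ counterexamples arbitrarily close to the identity. We replace it by a corrected criterion with a short proof and a partial converse. For phylogenetic similarity matrices, which were the intended application, we obtain a threshold for concavity that is optimal up to a constant inside a logarithm.
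\end{abstract}

\section{Introduction}

Taxonomic profiling asks which organisms occur in a sample, and in what proportions. Foucart and Koslicki \cite{FK} approach this task by selecting, among the communities that fit the data, one of least diversity in the sense of Leinster and Cobbold \cite{LC}. Throughout, $q\in(0,1)$ and $\vZ\in\bR^{N\times N}$ is a similarity matrix, meaning that its entries lie in $[0,1]$ and its diagonal entries equal $1$. The objective function is
\begin{equation}\label{Def}
f(\vx)=\|\vx\|_{\vZ,q}^q:=\sum_{i=1}^N x_i\,(\vZ\vx)_i^{q-1},\qquad \vx\in\bR_+^N,
\end{equation}
where terms with $x_i=0$ count as zero. Its shape matters because a concave function attains its minimum over a polytope at a vertex, and vertices of the feasible set are sparse. The main theorem on this shape, \cite[Theorem 2]{FK}, consists of two assertions:
\begin{itemize}
\item[(A)] if $\|\vZ-\vI\|_{2\to2}\le q/2$, then $f$ is concave on $\bR_+^N$;
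\item[(B)] if $\vZ$ is symmetric, then $f$ is not convex on $\bR_+^N$.
\end{itemize}
Both are derived there from an analysis of the Hessian matrix.

Concavity has also been studied for the associated entropies of other orders. For order $1$, Gallego-Posada et al.\ \cite{GAIT} conjectured it for positive definite matrices with $Z_{i,j}Z_{j,k}\le Z_{i,k}$. Miller \cite{Mil} refuted this conjecture and proved concavity for exponential similarities on a line. For order $6$, Sahasrabuddhe and Lambiotte \cite{SL} refuted a claim of Ricotta and Szeidl \cite{RS} using a $3\times3$ matrix with the same zero pattern as our matrix \eqref{Path}. We are not aware of an earlier refutation of (A), nor of another proof of (B).

In this note, we prove a stronger form of (B) without differentiating (Section~\ref{SecHom}). We do not prove (A), because it is false (Section~\ref{SecCex}). Sections~\ref{SecGen} and~\ref{SecPhy} establish its conclusion under corrected hypotheses. The arguments are self-contained, and borrowed ideas are credited where they are used.

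\section{Nonconvexity as a Consequence of Homogeneity}\label{SecHom}

The proof of (B) in \cite{FK} locates a negative diagonal entry of the Hessian, and needs symmetry to do so. The homogeneity of $f$, which is noted in \cite{FK} but not used for this purpose, is enough.

\begin{thm}\label{ThmNonconvex}
For every similarity matrix $\vZ$, symmetric or not, $f$ is not convex on $\bR_+^N$.
\end{thm}

\begin{proof}
For a nonzero $\vx\in\bR_+^N$, the definition \eqref{Def} gives $f(\vx)>0$ and $f(t\vx)=t^qf(\vx)$. This is a strictly concave function of $t>0$.
\end{proof}

\begin{rk}
The proof applies to every ray, so it also recovers the finer fact from \cite{FK} that the Hessian is positive semidefinite at no interior point. Convexity fails on the simplex $\Delta^N=\{\vx\in\bR_+^N:\sum_ix_i=1\}$ too, unless all entries of $\vZ$ equal $1$. Indeed, $f=1$ at the vertices, whereas $f>1$ at the barycenter, where all $(\vZ\vx)_i$ are at most $1$ and one of them is smaller.
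\end{rk}

\section{The Failure of Concavity Near the Identity}\label{SecCex}

A nonnegative concave function on $\bR_+^N$ cannot decrease when a coordinate increases. However, $f$ does decrease when a little of an intermediate species is added to a community made of one dominant species and one unrelated rare species.

\begin{thm}\label{ThmCex}
For all $q\in(0,1)$ and $\eps\in(0,1)$, the function $f$ associated with
\begin{equation}\label{Path}
\vZ=\begin{bmatrix}1&\eps&0\\ \eps&1&\eps\\ 0&\eps&1\end{bmatrix}
\end{equation}
is not concave on $\bR_+^3$. Since $\|\vZ-\vI\|_{2\to2}=\sqrt2\,\eps$, assertion (A) is false, and it stays false if $q/2$ is replaced by any positive number.
\end{thm}

\begin{proof}
If $f$ were concave, then for $\vx,\vh\in\bR_+^3$ and $s>1$ we would have
\[
f(\vx+\vh)\ge(1-1/s)f(\vx)+(1/s)f(\vx+s\vh)\ge(1-1/s)f(\vx),
\]
hence $f(\vx+\vh)\ge f(\vx)$ by letting $s\to\infty$. But $(1+\eps)^{q-1}<1$ and $t=o(t^q)$ as $t\to0^+$, so for small $t>0$,
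\[
f(1,t,t)\le 1+\eps^{q-1}t+(1+\eps)^{q-1}t^q<1+t^q=f(1,0,t).\qedhere
\]
\end{proof}

For a numerical instance, take $q=1/2$, $\eps=1/6$, and $t=10^{-4}$. Then $\sqrt2\,\eps<q/2$, while $f(1,t,t)<1.0096$ and $f(1,0,t)=1.01$. Appending an identity block gives counterexamples for every $N\ge3$.

\begin{rk}
The error in \cite{FK} lies in the last step of the proof. With $\vD={\rm diag}[(\vZ\vx)_i^{q-2}]$, this step equates the largest singular values of $\vD^{1/2}(\vZ-\vI)\vD^{-1/2}$ and $\vZ-\vI$. Conjugation preserves eigenvalues, but not singular values. For \eqref{Path} and $\vx=(1,t,t)$, the $(3,2)$ entry of the conjugated matrix tends to infinity as $t\to0^+$.
\end{rk}

\section{Concavity for a General Similarity Matrix}\label{SecGen}

In \eqref{Path}, species $3$ resembles species $2$, which resembles species $1$, and yet $Z_{3,1}=0$. A valid criterion must penalize this lack of transitivity. We therefore replace $\vZ-\vI$ by the matrix $\vW$ with entries
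\begin{equation}\label{DefW}
W_{i,j}:=Z_{i,j}\max_{k:\,Z_{j,k}>0}\bigg(\frac{Z_{j,k}}{Z_{i,k}}\bigg)^{1-q/2}
\qquad\mbox{if $i\ne j$ and $Z_{i,j}>0$},
\end{equation}
and $W_{i,j}:=0$ otherwise. A zero denominator makes the entry, and the norm of $\vW$, infinite. If $Z_{i,j}Z_{j,k}\le Z_{i,k}$ for all $i,j,k$, then the maximum is attained at $k=j$, and simply $W_{i,j}=Z_{i,j}^{q/2}$ for $i\ne j$.

The $i$th term of \eqref{Def} lies between $0$ and $x_i^q$, because $(\vZ\vx)_i\ge x_i$. Thus $f$ is continuous on $\bR_+^N$, and concavity need only be tested at vectors $\vx>0$. For such a vector and a direction $\vv\in\bR^N$, we write $\vu=\vZ\vx$ and $\vw=\vZ\vv$. Differentiating $\sum_i(x_i+tv_i)(u_i+tw_i)^{q-1}$ twice at $t=0$ gives $(1-q)Q$, where
\begin{equation}\label{DefQ}
Q:=\sum_{i=1}^Nu_i^{q-2}\Big[(2-q)\frac{x_i}{u_i}w_i^2-2v_iw_i\Big].
\end{equation}
Hence $f$ is concave if and only if $Q\le0$ for all $\vx>0$ and all $\vv$. The next proof condenses the valid part of the argument of \cite{FK}, namely the bound $x_i\le u_i$ followed by a weighted Cauchy--Schwarz inequality. The new ingredient is the matrix $\vW$.

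\begin{thm}\label{ThmConcave}
If $\|\vW\|_{2\to2}\le q/(2-q)$, in particular if $\|\vW\|_{2\to2}\le q/2$, then $f$ is concave on $\bR_+^N$.
\end{thm}

\begin{proof}
Set $a_i=u_i^{q/2-1}v_i$ and $b_i=u_i^{q/2-1}(w_i-v_i)$. Since $u_j/u_i\le\max_{k:Z_{j,k}>0}Z_{j,k}/Z_{i,k}$, we have
\[
|b_i|\le\sum_{j\ne i}Z_{i,j}(u_j/u_i)^{1-q/2}|a_j|\le\sum_jW_{i,j}|a_j|,
\]
so that $(2-q)\|\vb\|_2\le q\|\va\|_2$. Using $x_i\le u_i$ and then the Cauchy--Schwarz inequality, we conclude that
\begin{align*}
Q&\le(2-q)\|\va+\vb\|_2^2-2\langle\va,\va+\vb\rangle
=(2-q)\|\vb\|_2^2+2(1-q)\langle\va,\vb\rangle-q\|\va\|_2^2\\
&\le\big((2-q)\|\vb\|_2-q\|\va\|_2\big)\big(\|\va\|_2+\|\vb\|_2\big)\le0.\qedhere
\end{align*}
\end{proof}

Conversely, concavity forces a bound on the same matrix $\vW$.

\begin{prop}\label{PropConverse}
If $f$ is concave on $\bR_+^N$, then $W_{i,j}\le2\sqrt2$ for all $i,j$.
\end{prop}

\begin{proof}
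Let $i\ne j$ and $k$ satisfy $Z_{i,j}>0$ and $Z_{j,k}>0$. We take $\vv=\ve_j$ in $Q\le0$ and discard nonnegative terms to obtain
\[
(2-q)Z_{i,j}^2\,x_iu_i^{q-3}\le2u_j^{q-2}.
\]
Fix $s>Z_{i,k}$ and let $\vx$ tend to $\ve_k+s\ve_i$, where $s\le x_i\le u_i\le2s$ and $u_j\ge Z_{j,k}$. This yields
\[
Z_{i,j}^2(Z_{j,k}/s)^{2-q}\le\frac{2^{4-q}}{2-q}\le8,
\]
because $2^{1-q}\le2-q$. It remains to let $s$ decrease to $Z_{i,k}$.
\end{proof}

Together, these two results identify exactly the directions in which one can leave the identity and retain concavity.

\begin{cor}
The function $f$ associated with $\vI+\eps(\vZ-\vI)$ is concave on $\bR_+^N$ for all sufficiently small $\eps>0$ if and only if $Z_{i,j}>0$ and $Z_{j,k}>0$ always imply $Z_{i,k}>0$.
\end{cor}

\begin{proof}
Form the matrix \eqref{DefW} from $\vI+\eps(\vZ-\vI)$. If the implication holds, its entries are $O(\eps\cdot\eps^{q/2-1})=O(\eps^{q/2})$, and Theorem~\ref{ThmConcave} applies. Otherwise, one entry is infinite, and Proposition~\ref{PropConverse} applies.
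\end{proof}

\section{Concavity for a Phylogenetic Similarity Matrix}\label{SecPhy}

Suppose now that $N\ge2$ organisms occupy distinct vertices of a finite tree with positive edge lengths. With $d$ denoting the distance along the tree and $\kappa>0$, let
\begin{equation}\label{Phylo}
Z_{i,j}=\exp(-\kappa\,d(i,j)),\qquad d_{\min}:=\min_{i\ne j}d(i,j).
\end{equation}
In \cite{FK}, assertion (A) is used to deduce concavity for $\kappa\ge\ln(2N/q)/d_{\min}$. Since $\|\vW\|_{2\to2}\le N\exp(-\kappa qd_{\min}/2)$, Theorem~\ref{ThmConcave} gives concavity once this threshold is multiplied by $2/q$. We show here that the right factor is $1/q$.

The idea is to take $\vu=\vZ\vx$ as the variable and to exploit the signs of the entries of $\vZ^{-1}$. It comes from Miller's treatment of the entropy of order $1$ on a line \cite[Appendix B]{Mil}. For trees, the sign pattern is classical (see \cite{BLP} for the inverse when every vertex is occupied), and we include a proof.

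\begin{lem}\label{LemInverse}
The matrix \eqref{Phylo} is positive definite, and $\vL=\vZ^{-1}$ satisfies $-Z_{i,j}L_{j,j}\le L_{i,j}\le0$ for all $i\ne j$.
\end{lem}

\begin{proof}
Assume first that every vertex is occupied, and grow the tree from a single vertex. Attaching a leaf to a vertex $p$ by an edge of similarity $\rho\in(0,1)$ changes the inverse into
\[
\begin{bmatrix}\vZ&\rho\vZ\ve_p\\ \rho\ve_p^\top\vZ&1\end{bmatrix}^{-1}
=\begin{bmatrix}\vL&0\\0&0\end{bmatrix}
+\frac1{1-\rho^2}\begin{bmatrix}-\rho\ve_p\\1\end{bmatrix}\begin{bmatrix}-\rho\ve_p\\1\end{bmatrix}^\top,
\]
which is again positive definite with nonpositive off-diagonal entries. Next, remove the unoccupied vertices one at a time. Deleting row and column $k$ of $\vZ$ preserves positive definiteness and changes $L_{i,j}$ into $L_{i,j}-L_{i,k}L_{k,j}/L_{k,k}\le L_{i,j}$, so the off-diagonal entries stay nonpositive. Finally, these signs give $0=(\vZ\vL)_{i,j}\le L_{i,j}+Z_{i,j}L_{j,j}$ for $i\ne j$.
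\end{proof}

\begin{thm}\label{ThmPhylo}
For the matrix \eqref{Phylo}, $f$ is concave on $\bR_+^N$ provided that
\[
\sum_{i\ne j}Z_{i,j}^q\le q(2-q)\qquad\mbox{for all }j.
\]
This holds in particular when $\kappa\ge\ln(N/q)/(q\,d_{\min})$.
\end{thm}

\begin{proof}
For $\vx>0$, substituting $\vx=\vL\vu$ in \eqref{Def} gives
\begin{equation}\label{Brackets}
f(\vx)=\sum_j\Big[L_{j,j}u_j^q-\sum_{i\ne j}|L_{i,j}|\,u_ju_i^{q-1}\Big].
\end{equation}
The triangle inequality $Z_{i,k}\ge Z_{i,j}Z_{j,k}$ implies $u_i\ge Z_{i,j}u_j$. Minimizing over $w_i$ and then using this bound, we see that the second derivative of $u_ju_i^{q-1}$ in a direction $\vw$, divided by $1-q$, is
\[
(2-q)u_ju_i^{q-3}w_i^2-2u_i^{q-2}w_iw_j
\ge-\frac{u_i^{q-1}w_j^2}{(2-q)u_j}
\ge-\frac{Z_{i,j}^{q-1}}{2-q}\,u_j^{q-2}w_j^2.
\]
Since $|L_{i,j}|\le Z_{i,j}L_{j,j}$ by Lemma~\ref{LemInverse}, the second derivative of the $j$th bracket in \eqref{Brackets} is at most
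\[
(1-q)L_{j,j}u_j^{q-2}w_j^2\Big[-q+\frac1{2-q}\sum_{i\ne j}Z_{i,j}^q\Big]\le0.
\]
For the last statement, note that the bound on $\kappa$ gives $Z_{i,j}^q\le q/N$ for $i\ne j$.
\end{proof}

The leaves of a star with equal edges show that this condition is sharp up to an absolute constant.

\begin{prop}\label{PropStar}
Let all off-diagonal entries of $\vZ$ equal $\eps>0$, where $\eps^{1-q}\le1/10$. If $f$ is concave on $\bR_+^N$, then $(N-1)\eps^q\le8q$.
\end{prop}

\begin{proof}
Put $n=N-1$ and $c=1+(n-1)\eps$. In \eqref{DefQ}, take $\vv=\ve_1$ and $\vx=(1,\eps/c,\ldots,\eps/c)$. Then $u_1=1+n\eps^2/c\ge1$ and $u_i=2\eps$ for $i\ge2$, so that
\[
0\ge cQ=(2-q)2^{q-3}n\eps^q-u_1^{q-3}(qc+2n\eps^2)\ge\frac{n\eps^q}4-q-n\eps(q+2\eps).
\]
As $\eps\le\eps^{1-q}\le1/10$, we have $\eps(q+2\eps)\le0.12\,\eps^q\le\eps^q/8$, and the result follows.
\end{proof}

\begin{rk}
For such a star, concavity thus requires $\kappa\ge\ln((N-1)/(8q))/(q\,d_{\min})$. The threshold of \cite{FK} corresponds to $\eps=q/(2N)$, which violates this requirement for every fixed $q$ once $N$ is large, and already for $N=2$ when $q=1/20$. Since $\|\vZ-\vI\|_{2\to2}=(N-1)\eps<q/2$, assertion (A) fails even among phylogenetic matrices.
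\end{rk}

\section{Discussion}

Of the two assertions in \cite[Theorem 2]{FK}, nonconvexity holds for every similarity matrix and follows from scaling alone. Concavity is not ensured by any positive bound on $\|\vZ-\vI\|_{2\to2}$ when $N\ge3$, but the original bound $q/2$ becomes valid when imposed on $\vW$. The qualitative conclusion that phylogenetic matrices give concave objectives for large $\kappa$ survives, with a threshold larger by a factor of about $1/q$. For general matrices, a gap remains between the sufficient condition of Theorem~\ref{ThmConcave} and the necessary condition of Proposition~\ref{PropConverse}.

The algorithmic results of \cite{FK} for taxonomic and co-occurrence matrices do not rely on (A). In particular, the reduction to a linear program in \cite[Theorem 5]{FK} only uses the fact that $\vZ\vx=\vB^\top\vy$ is constant when $\vZ=\vB^\top\vA$ and $\vA\vx=\vy$. The existence of sparse minimizers in \cite[Proposition 3]{FK} takes concavity as a hypothesis, so it is also unaffected. The appendix shows that this hypothesis cannot be replaced by closeness of $\vZ$ to the identity.

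\section*{Appendix}

We verify here that the counterexample \eqref{Path} affects the optimization problem itself: with $m=2$ measurements, no minimizer need be $m$-sparse.

\begin{prop}
Let $q,\eps\in(0,1)$ and let $\vZ$ be given by \eqref{Path}. There exist a matrix $\vA\in\bR_+^{2\times3}$ with column sums $1$ and a vector $\vy\in\Delta^2$ such that the set $\{\vx\ge0:\vA\vx=\vy\}$ is nonempty and every minimizer of $f$ on it has three nonzero entries.
\end{prop}

\begin{proof}
Choose $\gamma>0$ so small that $\theta:=(1+\gamma)(1+\gamma+\eps)^{q-1}<1$. For $\tau\in(0,1)$, set
\[
\vA=\frac1{1+\gamma}\begin{bmatrix}\gamma&0&1+\gamma\\1&1+\gamma&0\end{bmatrix},
\qquad
\vy=\frac1{1+\gamma}\begin{bmatrix}\gamma+\tau\\1-\tau\end{bmatrix}.
\]
The feasible set is the segment $\{\vx\in\Delta^3:x_3=\tau+\gamma x_2\}$. Its only points with a zero entry are the endpoints
\[
\vp=(1-\tau,0,\tau)\qquad\mbox{and}\qquad\vp'=\frac{(0,1-\tau,\gamma+\tau)}{1+\gamma}.
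\]
We have $f(\vp)=(1-\tau)^q+\tau^q\ge1-\tau+\tau^q$. As $\tau\to0^+$, the value $f(\vp')$ tends to a limit larger than $1$, because all entries of $\vZ\vx$ are smaller than $1$ at $\vx=(0,1,\gamma)/(1+\gamma)$. At the feasible point with $x_2=\tau$, the three terms of \eqref{Def} add up to at most $1+O(\tau)+\theta\tau^q$. For small $\tau$, this is less than both $f(\vp)$ and $f(\vp')$.
\end{proof}

Since this segment lies in $\Delta^3$, assertion (A) also fails when $f$ is restricted to the simplex.

\end{document}
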